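# The Sharp Boundary of Sure Screening for the Elliptical Copula Regression Model

Claude

*Autonomous unpublished manuscript*

He, Zhang, Ji and Zhang proved a sure screening theorem for the Elliptical Copula Regression (ECR) model. It requires every important variable to belong to a small group with a large canonical correlation with the response, and it restricts the largest eigenvalue of the correlation matrix. We assume instead that the nonzero coefficients have size at least of order $n^{-\kappa}$ and that the sparse eigenvalues are bounded below. Let $\log p\le n^\xi$, let the sparsity be $s=O(n^\nu)$, let the largest sparse eigenvalue be $O(n^\tau)$ with $\tau=\infty$ allowed, and put $\omega=\min(\tau,\nu)$. If $2\kappa+\xi+\omega<1$, a polynomial-time rank procedure keeps all important variables and only $o(s)$ others. If $2\kappa+\xi+\omega>1$, no procedure has the sure screening property, even with $\sqrt p$ variables retained. We also find the exponent of the smallest possible number of false positives. It reveals a second boundary, $2\kappa+2\omega=1$, beyond which screening can remain possible while exact selection is not.

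## 1 Introduction

Sure screening, introduced by Fan and Lv [7], asks for a small set of covariates that contains all the important ones. Rank versions were given by Li et al. [11] for single covariates and by He et al. [10] for the ECR model
$$f_0(Y)=\sum_{j=1}^p\beta_jf_j(X_j)+\epsilon ,$$
in which the $f_j$ are unknown monotone functions and the transformed variables are jointly elliptical. Theorems 3.1 and 3.4 of [10] assume that each important variable lies in a group of fixed size, within a window of width $n^{\tau^*}$, whose canonical correlation with the response is at least of order $n^{-\kappa}$. They retain $o(n)$ variables when $\lambda_{\max}(\Sigma)=O(n^\tau)$, $2\kappa+\tau+\tau^*<1$ and $2\kappa+\xi<1$. This signal assumption fails if an important variable and its neighbours are marginally uncorrelated with the response.

The closest results without such an assumption concern the Gaussian copula. Cai and Zhang [4] state sign consistency for coefficients of order $\sqrt{s\log p/n}$, under a bounded condition number and an incoherence condition. Zhao [17] recently obtained the Euclidean rate $\sqrt{s\log p/n}$ from normal scores under a restricted eigenvalue condition alone. Both give selection when $2\kappa+\xi+\nu<1$. Normal scores rely on the Gaussian radial law; penalized estimation for general elliptical copulas is studied in [18]. If latent Gaussian data are observed directly and $s$ is known, best subset selection succeeds when $2\kappa+\xi<1$, whatever the largest eigenvalue [13]; see also [9].

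This paper makes two contributions. First, we prove sure screening for every elliptical copula when $2\kappa+\xi+\omega<1$. This region contains the one just described for the Gaussian copula, and is strictly larger when $\tau<\nu$. Second, we prove matching lower bounds for all procedures, whether or not they use ranks. Together they give the following picture.

| Region | Best possible result |
|---|---|
| $2\kappa+\xi+\omega<1$ and $2\kappa+2\omega<1$ | Exact selection |
| $2\kappa+\xi+\omega<1$ and $2\kappa+2\omega>1$ | Sure screening; the number of false positives has exponent $\nu+2\kappa+\omega-1\in(0,\nu)$ |
| $2\kappa+\xi+\omega>1$ | No sure screening |

The main idea of the procedure is to select a covariate not only when its partial covariance with the response is large, but also when that covariance is hard to estimate from ranks. A trace inequality limits the number of selections of the second kind. Several other ingredients are borrowed. Screening by forward regression is due to Wang [14], and our initial step uses the greedy analysis of Das and Kempe [5]. Bias reduction by a Neumann series on split samples appears in Fan, Weng and Zhou [8]. The expansion of the sine transform with Schur products follows Wegkamp and Zhao [15]. We also use inequalities of Barber and Kolar [1] and Rudelson and Vershynin [12].

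Our notation is as follows. The response has index $0$ and the covariates have indices in $[p]=\{1,\dots,p\}$. The standard basis of $\mathbb R^{p+1}$ is $e_0,\dots,e_p$, and $\mathbb R^A$ is the space of vectors supported on $A$. We write $|x|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\circ$ for the entrywise product. The matrix $M_A^{-1}$ is the inverse of $M_{AA}$ padded with zeros. The residual vector of $j$ given $A$ is
$$r_A^M(j)=e_j-M_A^{-1}Me_j ,\qquad r_A(j)=r_A^\Sigma(j).$$
Throughout, $\ell=\log n$.

Section 2 describes the model and the procedure, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Elliptical Copula Regression Model

We observe $n$ independent copies of $Z=(Y,X_1,\dots,X_p)^\top$. For unknown strictly increasing functions $f_j$,
$$(f_0(Y),f_1(X_1),\dots,f_p(X_p))^\top\overset d=\zeta\,\Sigma^{1/2}\mathbf U .$$
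Here $\Sigma$ is a positive definite correlation matrix and $\mathbf U$ is uniform on the unit sphere. The radius $\zeta>0$ is independent of $\mathbf U$, and its law is arbitrary subject to $\mathbb E\zeta^2=p+1$. Allowing decreasing $f_j$ would only change signs.

The regression vector is $\beta=\Sigma_{[p]}^{-1}\Sigma e_0$. Its support is $\mathcal M_*$, and $s=|\mathcal M_*|$.

### 2.2 Screening for the ECR Model

Fix exponents $\kappa\in(0,1/2)$, $\xi>0$, $\nu\in[0,2\kappa]$ and $\tau\in[0,\infty]$, and set
$$\omega=\min(\tau,\nu),\qquad N=\lceil n^\nu\ell^2\rceil,\qquad K=\lceil n^\nu\ell^3\rceil .$$
When $2\kappa+\xi+\omega<1$, choose any $0<\delta\le\min\{\xi,(1-2\kappa-\xi-\omega)/6\}$ and put
$$k=\lceil2/\delta\rceil,\qquad\theta=n^{-\kappa-\delta},\qquad V=n^{1-2\kappa-\omega-4\delta}.$$

#### 2.2.1 Kendall's tau Based Estimator of the Correlation Matrix

Group the observations into disjoint pairs, and split the pairs into $1+2k(k+2)$ batches of $m\asymp n$ pairs each. A pair $(Z,Z')$ gives the vector $\sigma=\operatorname{sign}(Z-Z')$. The difference of the latent vectors is $\Sigma^{1/2}$ times an almost surely nonzero spherical vector. Hence $\sigma$ has the law of $\operatorname{sign}(G)$ with $G\sim N(0,\Sigma)$, and
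$$T=\mathbb E\,\sigma\sigma^\top=\tfrac2\pi\arcsin\Sigma ,$$
where functions of matrices are applied entrywise. Each batch provides
$$\hat T=\frac1m\sum_{i=1}^m\sigma_i\sigma_i^\top,\qquad\Gamma=\sin(\tfrac\pi2\hat T).$$

#### 2.2.2 Bias-Reduced Partial Covariances

To *refit* a set $A\subset[p]$, take $k+2$ unused batches. The first gives $(\hat T,\Gamma)$ and the others give $\Gamma^1,\dots,\Gamma^{k+1}$. Compute
$$P=\Gamma_A^{-1},\qquad w^0=e_0,\qquad w^i=w^{i-1}-P\Gamma^iw^{i-1}\quad(1\le i\le k),\qquad z=\Gamma^{k+1}w^k .$$
The vector $e_0-w^k$ estimates the coefficients of the regression on $A$, and $z$ estimates the covariances with its residual.

#### 2.2.3 Screening Procedure

**Step 1 (initial set).** Use one batch and start from $A=\emptyset$. Repeat $N$ times: add an index $j\in[p]\setminus A$ that maximizes $|e_j^\top\Gamma r_A^\Gamma(0)|$.

**Step 2 (enlargement).** For $i=1,\dots,k$, refit $A$ and start from $B=\emptyset$. While $|B|<N$ and some $j\in[p]\setminus(A\cup B)$ satisfies
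$$r^\top\hat Tr+\theta^{-2}(r^\top z)^2>\ell^{2i},\qquad r=r^\Gamma_{A\cup B}(j),\tag{1}$$
add the smallest such $j$ to $B$. Then replace $A$ by $A\cup B$. Denote the set after round $k$ by $\hat{\mathcal A}$.

**Step 3 (pruning).** Repeat $k$ times: refit $A$, and delete every $j\in A$ for which both $|w^k_j|\le\theta$ and $(P\hat TP)_{jj}\le V$. Denote the result by $\hat{\mathcal M}$.

If a matrix to be inverted is singular, return the empty set. The cost is polynomial in $n$ and $p$, and always $|\hat{\mathcal M}|\le|\hat{\mathcal A}|\le(k+1)N=o(n/\log n)$.

The first term in (1) does not involve the response. Up to logarithms, we can bound the squared error of a partial covariance by $n^{\omega-1}r^\top Tr$, and $r^\top Tr$ can itself be polynomially large. However, adding the corresponding variable raises $\operatorname{tr}(\Sigma_A^{-1}T)$ by at least $r^\top Tr$, while this trace is always $O(|A|)$. So a modest enlargement of $A$ makes all remaining partial covariances easy to estimate.

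## 3 Theoretical properties

For a constant $c_0\ge2$, let $\mathcal P_n(c_0)$ be the class of ECR distributions satisfying the following assumptions.

**Assumption 1.** $n<p\le\exp(n^\xi)$.

**Assumption 2.** For every $J\subset[p]$ with $|J|\le K$, the eigenvalues of $\Sigma_{JJ}$ lie in $[1/c_0,\ c_0n^\tau]$.

**Assumption 3.** $s\le c_0n^\nu$ and $\min_{j\in\mathcal M_*}|\beta_j|\ge n^{-\kappa}/c_0$.

Taking $\tau=\infty$ removes the upper eigenvalue bound. The restriction $\nu\le2\kappa$ loses nothing, because $|\beta|^2\le c_0\beta^\top\Sigma\beta\le c_0$. Nothing is assumed about marginal or canonical correlations with the response, or about the ordering of the covariates.

**Theorem 3.1.** *Suppose $2\kappa+\xi+\omega<1$. For every $c_0$ and all large $n$, uniformly over $\mathcal P_n(c_0)$,*
$$\mathbb P(\mathcal M_*\subset\hat{\mathcal A})\ge1-\exp(-n^\xi).$$

Pruning then reduces the size to $(1+o(1))s$.

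**Theorem 3.2.** *Under the same conditions there is a constant $C$ such that, for all large $n$,*
$$\mathbb P\Big(\mathcal M_*\subset\hat{\mathcal M},\ \ |\hat{\mathcal M}|\le s\big(1+Cn^{2\kappa+\omega-1+4\delta}\big)\Big)\ge1-\exp(-n^\delta/2).$$
*If also $2\kappa+2\omega<1$ and $\delta<(1-2\kappa-2\omega)/4$, then $\hat{\mathcal M}=\mathcal M_*$ with at least this probability.*

For bounded sparse eigenvalues, Theorem 3.2 gives exact selection throughout the region $2\kappa+\xi<1$ of the linear model, at every sparsity level. The next theorem shows that the term $\omega$ cannot be removed in general.

**Theorem 3.3.** *Suppose $2\kappa+\xi+\omega>1$ and $p=\lfloor\exp(n^\xi)\rfloor$. There is a constant $c_0$ such that every procedure $\tilde{\mathcal M}$, possibly randomized, satisfies*
$$\inf_{\mathcal P_n(c_0)}\mathbb P\big(\mathcal M_*\subset\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le\sqrt p\big)\to0 .$$

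Since $\delta$ may be arbitrarily small, the following theorem shows that Theorem 3.2 also has the best exponent for the number of false positives.

**Theorem 3.4.** *Suppose $2\kappa+\omega<1<2\kappa+2\omega$, and let $p$ satisfy Assumption 1. For every $\varepsilon'>0$ there is a constant $c_0$ with the following property. If $\inf_{\mathcal P_n(c_0)}\mathbb P(\mathcal M_*\subset\tilde{\mathcal M})\to1$, then*
$$\sup_{\mathcal P_n(c_0)}\mathbb P\big(|\tilde{\mathcal M}\setminus\mathcal M_*|\ge n^{\nu+2\kappa+\omega-1-\varepsilon'}\big)\to1 .$$

For example, take $\kappa=0.2$, $\nu=0.4$, $\xi=0.1$ and $\tau=\infty$. All of the $O(n^{0.4})$ important variables can be kept, and the unavoidable number of false positives has exponent $0.2$.

**Remark 3.5.** Our assumptions and those of [10] are not nested, since we bound the coefficients from below and use eigenvalues of larger submatrices. One procedure can cover both settings.

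Under the assumptions of [10, Theorem 3.4], a squared canonical correlation is at most a constant times the sum of $\Sigma_{0i}^2$ over its group. Each important variable is therefore within the window of some $i$ with $|\Sigma_{0i}|\ge cn^{-\kappa}$. Also $\sum_{i\ge1}\Sigma_{0i}^2\le\lambda_{\max}(\Sigma)$. By Hoeffding's inequality, the windows around $\{i:|\Gamma_{0i}|\ge n^{-\kappa}/\ell\}$ cover $\mathcal M_*$ and have total size $O(n^{2\kappa+\tau+\tau^*}\ell^2)$, with probability tending to one. Add these windows to $\hat{\mathcal M}$ whenever their total size is at most $n/\ell$. The resulting set has size $O(n/\log n)$ and screens surely under either set of assumptions.

## 4 Discussion

The largest eigenvalue plays no role in the selection boundary of the Gaussian linear model. In the ECR model it costs a factor $n^\omega$ in sample size for screening, and exact selection requires in addition about $n^{2\kappa+2\omega}$ observations.

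These conclusions are sharp at the level of exponents; we do not treat the boundaries themselves. In the lower bounds, $c_0$ depends on the distance to the boundary or on $\varepsilon'$, and the radial law depends on $n$. A particular fixed radial law may permit more, as [17] shows for the Gaussian copula. The procedure uses the exponents for tuning and splits the sample a large, fixed number of times. We have not studied its numerical performance.

## Appendix: Proof of Main Theorems

Constants $C$ depend only on the fixed parameters, and $n$ is large. Until the proof of Theorem 3.3 we assume $2\kappa+\xi+\omega<1$. Call $J\subset[p]$ *small* if $|J|\le K$. For $n^\delta\le t\le4n^\xi$ put
$$\Lambda=n^\omega\ell^3,\qquad\rho=n^{-\delta},\qquad\eta_t=\sqrt{\Lambda t\ell/n}.$$
Since $\eta_t\le2n^{-\kappa-3\delta}\ell^2$ and $\nu\le2\kappa$,
$$\eta_t\le\rho\theta,\qquad\sqrt K\,\eta_t\ell=o(\rho),\qquad Kt\le n.\tag{2}$$

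Barber and Kolar [1, Lemma 4.5] proved that $\mathbb E\exp(v^\top\operatorname{sign}G)\le\exp(\chi|v|^2/2)$ when $G$ is centered Gaussian with covariance of condition number $\chi$; see also [16]. Apply this to the covariates in a small set $J$ if $\tau\le\nu$, and use $|v^\top\sigma|\le\sqrt{K+1}\,|v|$ otherwise. We obtain
$$\|v^\top\sigma\|_{L^r}\le C\sqrt{r\Lambda}\,|v|\qquad(v\in\mathbb R^{J\cup\{0\}},\ r\ge2).\tag{3}$$
The arcsine series and the Schur product theorem give $T\succeq\frac2\pi\Sigma$. Consequently
$$|u|/C\le\|u\|_T\le C\sqrt\Lambda\,|u|\qquad(u\in\mathbb R^J).$$
The restriction of $\Sigma$ to $J\cup\{0\}$ has operator norm at most $C\Lambda$ and squared Frobenius norm at most $C\Lambda K$.

**Lemma A.1.** *For one batch let $\Delta=\Gamma-\Sigma$ and $D=\hat T-T$.*

*(a) Fix a small $J$, $u\in\mathbb R^J$ and $v\in\mathbb R^{J\cup\{0\}}$. With probability at least $1-Cn^2e^{-t}$,*
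$$|u^\top\Delta v|\le C\eta_t\|u\|_T|v|,\qquad\max_{j\in J}|u^\top\Delta e_j|\le C\eta_t\Lambda^{-1/2}\|u\|_T .$$

*(b) With probability at least $1-Ce^{-2n^\xi}$, the restrictions of $\Delta$ and $D$ to $J\cup\{0\}$ have operator norm at most $\rho$ for all small $J$.*

*Proof.* Write $1-\sqrt{1-x^2}=\sum_{i\ge1}b_ix^{2i}$ and $\arcsin x=\sum_{i\ge0}a_ix^{2i+1}$. The coefficients are positive and of exact order $(i+1)^{-3/2}$, and $\sum b_i=1$. Thus $Q=\sum_ib_i\Sigma^{\circ2i}$ is a correlation matrix. Since $\sum_{j=1}^ib_ja_{i-j}\le Ca_i$, the Schur product theorem gives
$$Q\circ T\preceq CT.\tag{4}$$
By Taylor's formula,
$$\Delta=\tfrac\pi2(D-Q\circ D)+E,\qquad|E_{ij}|\le C\big(|\Sigma_{ij}|D_{ij}^2+|D_{ij}|^3\big).$$
By Hoeffding's inequality, each entry satisfies $|D_{ij}|\le C\sqrt{t/n}$ except with probability $2e^{-t}$. When this holds on $J\cup\{0\}$, the restriction of $E$ has Frobenius norm at most
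$$C\{\sqrt{\Lambda K}\,t/n+K(t/n)^{3/2}\}\le C\eta_t,$$
and each of its columns has norm at most $C\sqrt K\,t/n\le C\sqrt{t/n}$. This handles $E$ in (a). It also handles $E$ in (b), on taking $t=4n^\xi$ and a union bound over all entries.

(a) Normalize $\|u\|_T=|v|=1$. Write $Q_{ij}=\varphi_i^\top\varphi_j$ with unit vectors $\varphi_j$, and define
$$\Upsilon(u)^2=(u^\top\sigma)^2+\Big|\sum_ju_j\sigma_j\varphi_j\Big|^2 .$$
The quantity $u^\top(D-Q\circ D)v$ is a centered average of $m$ independent copies of a variable $W$ with $|W|\le\Upsilon(u)\Upsilon(v)$.

We have $\Upsilon(u)^2\le CK$, and $\mathbb E\Upsilon(u)^2\le C$ by (4). Therefore $\|\Upsilon(u)^2\|_{L^{\ell/(\ell-1)}}\le CK^{1/\ell}\le C$. Next, $\Upsilon(v)^2$ is a sum of squared linear forms in $\sigma$, whose coefficient vectors have squared norms summing to $2$. So (3) and Minkowski's inequality give $\|\Upsilon(v)\|_{L^r}\le C\sqrt{r\Lambda}$. For integers $r\ge2$, Hölder's inequality yields
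$$\mathbb E|W|^r\le(CK)^{(r-2)/2}\,\|\Upsilon(u)^2\|_{L^{\ell/(\ell-1)}}\,\|\Upsilon(v)\|_{L^{r\ell}}^r\le r!\,C\Lambda\ell\,\big(C\sqrt{K\Lambda\ell}\big)^{r-2}.$$
Bernstein's inequality bounds the average by $C\eta_t(1+\sqrt{Kt/n})\le C\eta_t$, except with probability $2e^{-t}$. For $v=e_j$ we have $\Upsilon(v)=\sqrt2$, so the same argument applies with $1$ in place of $\Lambda$.

(b) Rudelson and Vershynin [12, Lemma 3.5] proved the following. For $x_1,\dots,x_m\in[-1,1]^d$ with $2\le m\le d$, for $r\ge2$, and for independent random signs $\epsilon_i$,
$$\mathbb E\max_{|I|\le r}\Big\|\sum_i\epsilon_i(x_ix_i^\top)_{II}\Big\|\le C\sqrt{r\log d\log m}\,\log r\ \max_{|I|\le r}\Big\|\sum_i(x_ix_i^\top)_{II}\Big\|^{1/2}.$$
Let $S=\max_{|I|\le K+1}\|D_{II}\|$. As $\|T_{II}\|\le C\Lambda$ for these sets, symmetrization gives
$$\mathbb ES\le C\sqrt{Kn^\xi\ell^3/n}\,\sqrt{\mathbb ES+\Lambda}.$$
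Hence $\mathbb ES=o(\rho)$ by (2). For unit $u\in\mathbb R^I$, the variable $(u^\top\sigma)^2$ is bounded by $K+1$ and has variance at most $CK\Lambda$. Bousquet's inequality [3] then gives
$$S\le2\mathbb ES+C\sqrt{K\Lambda t/n}+CKt/n$$
except with probability $e^{-t}$. For $t=4n^\xi$ the right side is $o(\rho)$. Finally, entrywise multiplication by a correlation matrix does not increase the operator norm. ∎

**Lemma A.2.** *Refit a fixed set $A$ with $|A|\le K/2$, and put $w=r_A(0)$. Let $\mathcal E$ be the event that Lemma A.1(b) holds for all $k+2$ batches, and let $\Delta$ refer to the first batch. Fix $x\in\mathbb R^{[p]}$ with $A\cup\operatorname{supp}x$ small. On $\mathcal E$, outside an event of probability $Cn^2e^{-t}$:*

1. *$\|P\Delta x\|_T\le C\sqrt\Lambda\,|P\Delta x|\le C\rho\|x\|_T$.*
2. *If $x\in\mathbb R^A$, then $|x^\top\Sigma(w^k-w)|\le C\eta_t\|x\|_T$.*
3. *If $(\Sigma x)_A=0$ and $\hat x=x-P\Delta x$, then $|\hat x^\top z-x^\top\Sigma e_0|\le C\eta_t\|x\|_T$.*

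*Proof.* On $\mathcal E$ we have $\|P\|\le2c_0$. The second bound of Lemma A.1(a) gives $\sqrt\Lambda\,|P\Delta x|\le C\sqrt K\eta_t\|x\|_T$, which proves (1).

Put $h^i=w^i-w\in\mathbb R^A$ and $\Delta^i=\Gamma^i-\Sigma$. Since $P\Sigma w=0$ and $P\Gamma$ is the identity on $\mathbb R^A$,
$$h^i=P\Delta h^{i-1}-P\Delta^iw^{i-1}.$$
Also $|h^0|\le\sqrt{c_0}$, so all $|w^i|$ are bounded on $\mathcal E$. For $a\in\mathbb R^A$ depending only on the first batch, iteration gives
$$a^\top\Sigma h^k=a^\top\Sigma(P\Delta)^kh^0-\sum_{i=1}^ka_{k-i}^\top\Delta^iw^{i-1},\qquad a_l=(P\Delta)^l(a-P\Delta a).$$
The first term is at most $C\Lambda\rho^k|a|\le C\eta_t\|a\|_T$, because $\rho^k\le n^{-2}$. In the sum, $a_{k-i}$ and $w^{i-1}$ are independent of $\Delta^i$, and $\|a_l\|_T\le\|a\|_T+C\sqrt\Lambda\,|P\Delta a|$. Applying Lemma A.1(a) conditionally to each term, we get
$$|a^\top\Sigma h^k|\le C\eta_t\big(\|a\|_T+\sqrt\Lambda\,|P\Delta a|\big).\tag{5}$$
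Taking $a=x$ and using part (1) proves part (2).

For part (3), $(\Sigma x)_A=(\Sigma w)_A=0$ implies
$$\hat x^\top z-x^\top\Sigma e_0=-(P\Delta x)^\top\Sigma h^k+\hat x^\top\Delta^{k+1}w^k .$$
Bound the first term by inequality (5) with $a=P\Delta x$, and the second by Lemma A.1(a) applied conditionally. Part (1) then completes the proof. ∎

We next describe what Step 2 accomplishes. Define the linear map
$$Fx=(T^{1/2}x,\ \theta^{-1}x^\top\Sigma e_0),$$
where $T^{1/2}$ is the matrix square root. For disjoint $A,B\subset[p]$, let $g_A(B)$ be the squared Hilbert–Schmidt norm of $F$ on $\operatorname{span}\{r_A(j):j\in B\}$, with the inner product $x^\top\Sigma y$. This span is the $\Sigma$-orthogonal complement of $\mathbb R^A$ in $\mathbb R^{A\cup B}$.

If $A\cup B$ is small, the Gram matrix of these residual vectors is a Schur complement. Its eigenvalues are at least $1/c_0$ and its diagonal entries are at most $1$. Hence, for disjoint $A,B,B'$,
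$$\begin{gathered}g_A(B\cup B')=g_A(B)+g_{A\cup B}(B'),\\ g_A(\{j\})\ge|Fr_A(j)|^2,\qquad g_A(B)\le c_0\sum_{j\in B}|Fr_A(j)|^2 .\end{gathered}\tag{6}$$
These relations hold for any linear map in place of $F$. Say that $A$ has *property $(d,R)$* if
$$g_A(B)\le d+R|B|\quad\text{for all }B\subset[p]\setminus A\text{ with }|B|\le N .$$

**Lemma A.3.** *Suppose round $i$ of Step 2 starts from a fixed set $A$ with $|A|\le kN$ and property $(d,R)$, where $R=\ell^{2i-1}$ and $d<RN$. With probability at least $1-Ce^{-2n^\xi}$, its output has property $(\rho d,\ell^2R)$.*

*Proof.* **(Step I) A deterministic comparison set.** Starting from $W=\emptyset$, add indices $j\notin A\cup W$ with $|Fr_{A\cup W}(j)|^2>2R$ as long as any exist. While $|W|\le N$, relations (6) give $2R|W|\le g_A(W)\le d+R|W|$. The process therefore stops with
$$|W|\le d/R<N,\qquad g_A(W)\le2d,\qquad|Fr_{A\cup W}(j)|^2\le2R\quad(j\notin A\cup W).$$

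**(Step II) A uniform error bound.** Write $\mathcal V_B=\operatorname{span}\{r_A(j):j\in B\}$. For $x$ in these spaces put
$$\hat x=x-P\Delta x=x-P\Gamma x,\qquad\hat Fx=(T^{1/2}\hat x,\ \theta^{-1}\hat x^\top z).$$
Apply Lemma A.2 with $t=4n^\xi$ to a $\Sigma$-orthonormal basis of $\mathcal V_W$ and to all $r_{A\cup W}(j)$, $j\notin A\cup W$. These are at most $p$ deterministic vectors. With the stated probability, $\mathcal E$ holds and each of them satisfies $|(\hat F-F)x|\le C\rho|Fx|$. We work on this event from now on.

For any $B$, the space $\mathcal V_B$ lies in the orthogonal sum of $\mathcal V_W$ and $\operatorname{span}\{r_{A\cup W}(j):j\in B\setminus W\}$. Applying (6) to $\hat F-F$ gives, simultaneously for all $|B|\le2N$,
$$\|(\hat F-F)|_{\mathcal V_B}\|_{HS}^2\le C\rho^2(d+R|B|).\tag{7}$$
All sets involved are small, because $K/N\to\infty$.

Define a second inner product $\langle x,y\rangle'=\hat x^\top\Gamma\hat y=x^\top\Gamma y-x^\top\Delta P\Delta y$. On each such $\mathcal V_B$,
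$$|\langle x,y\rangle'-x^\top\Sigma y|\le C\rho\|x\|_\Sigma\|y\|_\Sigma.\tag{8}$$
Let $\hat g(B)$ be the squared Hilbert–Schmidt norm of $\hat F$ on $\mathcal V_B$ for this inner product. By (7), (8) and property $(d,R)$,
$$\hat g(B)\le C(d+R|B|)\qquad(|B|\le N).$$

**(Step III) The selected set.** The map $x\mapsto\hat x$ is an isometry from $(\mathcal V_B,\langle\cdot,\cdot\rangle')$ onto the $\Gamma$-orthogonal complement of $\mathbb R^A$ in $\mathbb R^{A\cup B}$. Thus the increments of $\hat g$ obey (6), with $\Gamma$-residuals and with $2c_0$ in place of $c_0$. These residuals satisfy $|r|^2\le2c_0$, so replacing $\hat T$ by $T$ changes the left side of (1) by at most $1$.

Now let $B$ be the selected set. Each addition raises $\hat g$ by at least $\ell R-1$, so $(\ell R-1)|B|\le C(d+R|B|)$. Hence $R|B|\le d$ and $\hat g(B)\le Cd$. In particular $|B|<N$, so the loop ended because no index satisfied (1). For every $B'$ disjoint from $A\cup B$ with $|B'|\le N$, it follows that
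$$\hat g(B\cup B')-\hat g(B)\le C\ell R|B'|.\tag{9}$$

Let $\mathcal U$ be the $\Sigma$-orthogonal complement of $\mathcal V_B$ in $\mathcal V_{B\cup B'}$, and let $\Pi$ be the $\langle\cdot,\cdot\rangle'$-orthogonal projection onto $\mathcal V_B$. By (8), $\Pi$ has norm at most $C\rho$ on $\mathcal U$. On $\mathcal U$ write
$$F=(F-\hat F)+\hat F\Pi+\hat F(I-\Pi).$$
The squared Hilbert–Schmidt norms of the three terms are bounded using (7), by $C\rho^2\hat g(B)$, and using (9), respectively. Therefore
$$g_{A\cup B}(B')=\|F|_{\mathcal U}\|_{HS}^2\le C\rho^2d+C\ell R|B'|\le\rho d+\ell^2R|B'|.\qquad∎$$

### Proof of Theorem 3.1

Take $t=4n^\xi$ and $w_*=e_0-\beta$. With probability at least $1-Ce^{-2n^\xi}$, the batch of Step 1 satisfies Lemma A.1(b) and $\max_{j\in[p]}|e_j^\top\Delta w_*|\le C\eta_t$. On this event consider
$$L(A)=\min_{a\in\mathbb R^A}(e_0-a)^\top\Gamma(e_0-a)-w_*^\top\Gamma w_* .$$
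Let $\mu$ be the largest absolute score at some stage of Step 1. Adding the selected variable decreases $L$ by at least $\mu^2$. Adding all of $\mathcal M_*$ would decrease it by at most $2c_0s\mu^2$ and would make it nonpositive. So each stage multiplies the positive part of $L$ by at most $1-(2c_0^2n^\nu)^{-1}$. Since $L(\emptyset)\le C$, the output $A_0$ has $L(A_0)\le1/n$.

Let $a$ be the minimizer for $A_0$ and put $h=a-\beta$. As $\Sigma w_*$ vanishes on $[p]$,
$$\tfrac12\|h\|_\Sigma^2\le h^\top\Gamma h\le1/n+2h^\top\Delta w_*\le1/n+C\eta_t\sqrt N\|h\|_\Sigma .$$
Thus $\|h\|_\Sigma^2\le CN\eta_t^2$. Every $x\in\mathbb R^{[p]}$ that is $\Sigma$-orthogonal to $\mathbb R^{A_0}$ satisfies $x^\top\Sigma e_0=-x^\top\Sigma h$. By Bessel's inequality, for $|B|\le N$,
$$g_{A_0}(B)\le\operatorname{tr}(\Sigma_{A_0\cup B}^{-1}T)+\theta^{-2}\|h\|_\Sigma^2\le CN,$$
where we used that $T$ has unit diagonal. So $A_0$ has property $(CN,\ell)$.

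Apply Lemma A.3 $k$ times, each time conditionally on the earlier batches. With probability at least $1-Ce^{-2n^\xi}$, the set $A=\hat{\mathcal A}$ has property $(CN\rho^k,\ell^{2k+1})$, and $CN\rho^k\le1$. By (6),
$$\max_{j\in[p]\setminus A}|r_A(j)^\top\Sigma e_0|\le\theta\sqrt{2\ell^{2k+1}}=o(n^{-\kappa}).$$
Suppose $I=\mathcal M_*\setminus A$ is nonempty, and put $x=\sum_{j\in I}\beta_jr_A(j)$. Then $x-\beta\in\mathbb R^A$, so
$$c_0^{-1}\sum_{j\in I}\beta_j^2\le x^\top\Sigma x=x^\top\Sigma e_0\le o(n^{-\kappa})\sum_{j\in I}|\beta_j| .$$
This contradicts Assumption 3. ∎

### Proof of Theorem 3.2

Condition on the start of a pruning round with $A\supset\mathcal M_*$. Then $r_A(0)=e_0-\beta$. For $j\in A$ let $u_j=\Sigma_A^{-1}e_j$, so that $Pe_j=u_j-P\Delta u_j$. Apply Lemma A.2 with $t=n^\delta$ to these vectors. Except with probability $Cn^3e^{-n^\delta}$, for all $j\in A$,
$$|w_j^k+\beta_j|\le C\eta_t\|u_j\|_T,\qquad\tfrac12\|u_j\|_T^2\le(P\hat TP)_{jj}\le2\|u_j\|_T^2 .$$
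We have $\eta_t\sqrt V=n^{-\kappa-3\delta/2}\ell^2=o(\theta)$ and $\theta=o(n^{-\kappa})$. Hence no important variable is deleted, and an unimportant one survives only if $\|u_j\|_T^2>V/2$. Moreover,
$$\sum_{j\in A}\|u_j\|_T^2=\operatorname{tr}(\Sigma_A^{-1}T\Sigma_A^{-1})\le c_0^2|A| .$$
The numbers $b_i$ of false positives after successive rounds therefore satisfy $b_{i+1}\le2c_0^2(s+b_i)/V$. As $V\ge n^\delta$,
$$b_k\le Cs/V+(C/V)^kK\le Cs/V+\tfrac12 .$$
Since $b_k$ is an integer, $b_k\le2Cs/V$. This proves the first assertion.

Under the additional conditions, $\|u_j\|_T^2\le C\Lambda=o(V)$ for every $j$, so no false positive survives. ∎

### Proof of Theorem 3.3

We need a reduction to signs, and a design in which signs reveal little about a certain linear combination of the covariates.

**Lemma A.4.** *For each $n$ and $p$ there are a radial law and a prior on $(f_0,\dots,f_p)$ with the following property. For every $\Sigma$, the law of the sample averaged over the prior is within total variation $3/n$ of the law of $(R_{ij}\operatorname{sign}G_{ij})$. Here $G_1,\dots,G_n$ are independent $N(0,\Sigma)$, and $R$ is independent of them with a law that does not depend on $\Sigma$.*

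*Proof.* Choose $B$ so that a standard normal $G$ satisfies $\mathbb P(|\log|G||>B)\le1/(n^2(p+1))$, and put $\bar B=n^2(p+1)B$. Take the latent vectors $c\,e^{3BH_i}G_i$, where the $H_i$ are independent and uniform on $\{1,\dots,n^3\}$, and $c$ normalizes the second moment.

Let $\upsilon_{jh}$ be independent and uniform on $[0,\bar B]$. Define
$$\psi_j(3Bh+y)=3\bar Bh+\upsilon_{jh}+y\qquad(|y|\le B,\ 1\le h\le n^3).$$
This is increasing and extends piecewise linearly to an increasing bijection of $\mathbb R$. Set $f_j^{-1}(x)=\operatorname{sign}(x)\exp\psi_j(\log|x/c|)$, with $f_j^{-1}(0)=0$.

With probability at least $1-2/n$, the $H_i$ are distinct and all $|\log|G_{ij}||\le B$. Given such $H$ and $G$,
$$\log|Z_{ij}|=3\bar BH_i+\upsilon_{jH_i}+\log|G_{ij}|,$$
and the uniform variables appearing here are independent. Removing the last term changes the joint law by at most $n(p+1)B/\bar B=1/n$. Take $R_{ij}=\exp(3\bar BH_i+\upsilon_{jH_i})$. ∎

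Fix $\varepsilon\in(0,1)$, and put $a=\sqrt\varepsilon/4$ and $q=\lceil n^\varepsilon\rceil$. A *cluster* of size $M\le n$, with $M$ a multiple of $q$, is the Gaussian vector
$$X_{gi}=\sqrt{1-a^2}\,\Phi_g+\frac a{\sqrt2}(\Phi_g'+E_{gi}),\qquad g\le q,\quad i\le M/q .$$
Here the $E_{gi}$ are standard normal, $\Phi$ and $\Phi'$ have law $N\big(0,\frac q{q-1}(I-\mathbf 1\mathbf 1^\top/q)\big)$, and all of these are independent. The covariance matrix has unit diagonal and eigenvalues in $[a^2/2,M]$. Because the coordinates of $\Phi$ and of $\Phi'$ sum to zero, the *index*
$$U=\frac{\sqrt2}{a\sqrt M}\sum_{g,i}X_{gi}=\frac1{\sqrt M}\sum_{g,i}E_{gi}\tag{10}$$
is standard normal.

**Lemma A.5.** *There is a standard normal variable $O$, jointly Gaussian with $U$ and with correlation $\varrho\in(0,q/\sqrt M]$, such that the following holds. Outside an event of probability $O(n^{-3})$, the sign vector of the cluster equals a fixed function of $O$ and of auxiliary variables independent of $(O,U)$.*

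*Proof.* Let $g^*$ maximize $|\Phi_g|$. We can represent $\Phi$ by centering and rescaling $q$ independent standard normals, and then $|\Phi_{g^*}|$ is at least half their range. Therefore
$$\mathbb P\big(|\Phi_{g^*}|<\sqrt{\varepsilon\ell}\big)\le2\exp(-n^{\varepsilon/2-o(1)}).$$
Also $\max_{g,i}|\Phi'_g+E_{gi}|/\sqrt2\le3\sqrt\ell$ except with probability $2Mn^{-9/2}$. Since $3a<\sqrt{\varepsilon(1-a^2)}$, outside these two events all signs in group $g^*$ equal $\operatorname{sign}\Phi_{g^*}$. The whole sign vector is then determined by $\Phi$ and
$$\Xi=(\Phi_g'+E_{gi})_{g\ne g^*}.$$

By symmetry among the groups, $(U,\Xi)$ is Gaussian and independent of $\Phi$. Again by symmetry, $\mathbb E(U\mid\Xi)$ is proportional to the sum of the coordinates of $\Xi$. Let $O$ be this sum, standardized. The sum equals $-(M/q)\Phi'_{g^*}+\sum_{g\ne g^*,\,i}E_{gi}$. Its variance is at least $(M/q)^2$, and its covariance with $U$ lies in $(0,\sqrt M]$. So $0<\varrho\le q/\sqrt M$.

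Finally, $\Xi-\mathbb E(\Xi\mid O)$ is uncorrelated with both $O$ and $U-\varrho O$. We take this vector and $\Phi$ as the auxiliary variables. ∎

We build models from a Gaussian *core* vector with correlation matrix $\Psi$. It consists of the response, the indices of some clusters, and the remaining *ordinary* covariates. Given the core, each cluster is drawn independently from its conditional law given its index. Let $\Sigma$ be the resulting correlation matrix of the response and all covariates. In our applications the eigenvalues of $\Psi$ lie in $[1/5,2]$ and there are at most $n$ clusters. Three facts follow.

* **Eigenvalues.** The full vector is a fixed linear function of the core plus an independent Gaussian vector whose law does not depend on $\Psi$. Comparison with $\Psi=I$ shows that the eigenvalues of $\Sigma$ lie in $[a^2/10,\,2M_{\max}]$, where $M_{\max}$ is the largest cluster size.

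* **Coefficients.** The vector $\beta$ is obtained by regressing the response on the rest of the core and substituting (10).

* **Information.** Form the *reduced vector* from the core by replacing each index $U$ by its $O$. By Lemmas A.4 and A.5, the sample law averaged over the prior is within total variation $o(1)$, uniformly in $\Psi$, of a fixed randomization of $n$ independent reduced vectors. Their covariance is $D\Psi D+I-D^2\succeq I/5$, where $D$ is diagonal, with the correlations $\varrho$ at the indices and $1$ elsewhere.

For centered Gaussian laws with covariances $S_0,S_1\succeq I/5$, the symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{(S_0^{-1}-S_1^{-1})(S_1-S_0)\}\le C\|S_1-S_0\|_F^2.\tag{11}$$
It suffices to prove the lower bounds for randomized procedures based on reduced vectors, since an average over the prior lies between the infimum and the supremum over the transformations. We take $c_0=10/a^2$.

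We now prove the theorem. Suppose first that $\omega>0$. Choose $\varepsilon<\omega$ with $2\kappa+\xi+\omega>1+2\varepsilon$. Use one cluster of size $M=q\lfloor n^\omega/q\rfloor$, and put $b=n^{-\kappa}$. In model $0$, the only nonzero core correlation is $\operatorname{corr}(Y,U)=1/2$. For each ordinary covariate $j$, model $j$ has in addition $\operatorname{corr}(U,X_j)=b$. Its regression function is
$$\frac{U-bX_j}{2(1-b^2)}.$$
By (10) and $M\le n^\omega\le n^{2\kappa}$, model $j$ belongs to $\mathcal P_n(c_0)$, and its support consists of the cluster and $j$.

Let $\mathbb Q_j$ be the law of the $n$ reduced vectors in model $j$. By (11),
$$\mathrm{KL}(\mathbb Q_j\|\mathbb Q_0)\le Cn\varrho^2b^2\le Cn^{1-2\kappa-\omega+2\varepsilon}=o(\log p).$$
Put $\mathcal F_j=\{j\in\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le\sqrt p\}$. Since $\sum_j\mathbb Q_0(\mathcal F_j)\le\sqrt p$, some ordinary $j$ has $\mathbb Q_0(\mathcal F_j)\le2/\sqrt p$. For this $j$, the data processing inequality (see [2]) gives
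$$\mathbb Q_j(\mathcal F_j)\le\frac{\mathrm{KL}(\mathbb Q_j\|\mathbb Q_0)+\log2}{\log(\sqrt p/2)}\to0 .$$

If $\omega=0$, replace the cluster by a single ordinary covariate $U$. The divergence is then at most $Cn^{1-2\kappa}=o(\log p)$, and the same argument applies. ∎

### Proof of Theorem 3.4

Choose $\varepsilon<\varepsilon'/5$ so small that $\mu=1-2\kappa-\omega+5\varepsilon<\omega$. Put
$$L=\lfloor n^{\nu-\mu}\rfloor,\qquad\gamma=\frac1{4\sqrt L},\qquad b=n^{-\kappa}.$$
Use one cluster of size $M_0=q\lfloor n^\omega/q\rfloor$ with index $U_0$, and $L$ clusters of size $M_1=q\lfloor n^\mu/q\rfloor$ with indices $U_1,\dots,U_L$. Single out $L$ ordinary covariates $X_1,\dots,X_L$. This uses at most $3n^\nu<p$ covariates.

In model $0$ the nonzero core correlations are, for $1\le i\le L$,
$$\operatorname{corr}(Y,U_0)=\operatorname{corr}(U_i,X_i)=\tfrac12,\qquad\operatorname{corr}(Y,U_i)=\gamma,\qquad\operatorname{corr}(Y,X_i)=\gamma/2 .$$
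Model $i$ has in addition $\operatorname{corr}(U_0,U_i)=b$ for that one $i$. In all these models,
$$\|\Psi-I\|\le\tfrac12+\gamma\sqrt{5L/4}+b<\tfrac45 .$$

The regression function in model $0$ is $U_0/2+\gamma\sum_{i\ge1}U_i$, so every $X_i$ is unimportant. In model $i$, only the coefficients $\alpha_0,\alpha_i,\beta_i$ of $U_0,U_i,X_i$ change. They solve
$$\alpha_0+b\alpha_i=\tfrac12,\qquad b\alpha_0+\alpha_i+\beta_i/2=\gamma,\qquad\alpha_i/2+\beta_i=\gamma/2 .$$
Thus $\beta_i=2b\alpha_0/3$ and $\alpha_i=\gamma-2\beta_i$. Since $b/\gamma\le4n^{-\mu/2}\to0$, we have $\alpha_0\sim1/2$, $\alpha_i\sim\gamma$ and $\beta_i\sim b/3$. By (10) and $LM_1\le n^\nu\le n^{2\kappa}$, all nonzero coefficients are at least $n^{-\kappa}/4$. Also $s\le2n^\nu+1$. So every model belongs to $\mathcal P_n(c_0)$, and $X_i$ is important in model $i$.

The reduced covariance matrices of models $0$ and $i$ differ only in the entry for $(O_0,O_i)$ and its transpose, by at most $bq^2/\sqrt{M_0M_1}$. By (11),
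$$\max_i\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)\le Cn^{1-2\kappa+4\varepsilon-\omega-\mu}=Cn^{-\varepsilon}.$$
Sure screening gives $\min_i\mathbb Q_i(X_i\text{ is retained})\to1$. By Pinsker's inequality (see [6]), also $\min_i\mathbb Q_0(X_i\text{ is retained})\to1$. The expected number of omitted $X_i$ in model $0$ is therefore $o(L)$. By Markov's inequality, at least $L/2$ of them are retained with probability tending to one. All of these are false positives, and
$$L/2\ge n^{\nu+2\kappa+\omega-1-\varepsilon'}$$
for large $n$. ∎
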